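# Unregularized Langevin Monte-Carlo on Depth Two Neural Nets: A Limit at Any Step-Size, with Second-Order Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for training neural nets by Langevin Monte Carlo (LMC) rely on a regularizer, which makes the chain ergodic and damps its discretization errors. We ask what a constant step-size $h$ costs when the regularizer is removed. We consider depth-2 nets with a fixed outer layer and a saturating activation, at any size and data, for both regression and classification. The iterates $W_k$ then have no stationary law. We prove that (a) for **every** $h>0$, the law of $W_k/\sqrt{2kh}$ converges in total variation, and we identify the limit; (b) for small $h$ the errors do not accumulate, and for all $k$ this law is within $O(h^2+(kh)^{-\kappa})$ of the Gibbs posterior of a net of threshold gates; (c) the order $h^2$ is exact. With a regularizer, the bias is of order $h$ already for a Gaussian target. As a consequence we bound the unregularized population risk of all late iterates.

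## 1 Introduction

Adding Gaussian noise to gradient descent is one of the few ways of training a neural net that has global guarantees at finite width. For an empirical loss $L_S$, a temperature $s>0$ and a step-size $h>0$, this method is the LMC algorithm

$$W_{k+1}=W_k-h\nabla V(W_k)+\sqrt{2h}\,\xi_k,\qquad V=\frac{2L_S}{s},\tag{1}$$

where the $\xi_k$ are independent standard Gaussians. Kumar, Jha and Mukherjee (2025) studied it for the nets $f(x;W)=a^\top\sigma(Wx)$ with $a$ fixed. They add $\frac\lambda2\|W\|_F^2$ to the loss, with $\lambda$ above a width-independent threshold, and show that LMC minimizes the regularized population risk.

This regularizer has a price. For $\tanh$ gates, the squared loss and inputs of norm at most $B_x$, their threshold is $2B_x^2\|a\|_2^2$. Above it, the penalty is at least $\|f\|_{L^2}^2$. Comparison with $W=0$ shows that a minimizer of the regularized risk satisfies $\frac32\|f\|_{L^2}^2\le\langle f,f^*\rangle$, where $f^*$ is the regression function. Hence $\|f-f^*\|_{L^2}\ge\frac13\|f^*\|_{L^2}$ at every width.

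One can lower $\lambda$, but at $\lambda=0$ the method of proof is lost. The loss is bounded, the weights diffuse to infinity, and no contraction removes the errors made at each step. This leads to our question.

> *If LMC is run forever on these nets, with a constant step-size and no regularizer, what does it compute, and how does the answer depend on the step-size?*

### 1.1 Summary of Results

Each pair of a neuron and a training input defines a hyperplane in weight space on which that gate switches. We call it a *wall*. Seen from far away, the loss is constant between the walls and jumps across them. The gradient is felt only near the walls, where the chain spends a vanishing fraction of its time.

Theorem 4.1 shows that these rare visits determine a limit law at every step-size. After rescaling, LMC becomes a Brownian motion that is skewed at each wall. The step-size enters only through one number for each piece of wall, its *effective height*.

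Theorem 4.2 is non-asymptotic. It bounds the distance to the Gibbs posterior of the threshold net by $O(h^2+(kh)^{-\kappa})$, where the exponent $\kappa$ is governed by a Poincaré constant.

Theorem 4.3 locates the bias. If the potential has profile $v$ across a piece of wall, then the true height is $\int v'$, while the height seen by LMC is

$$\int_{\mathbb R}v'\Big(1-\frac{h^2}{6}(v'')^2\Big)\,dz+O(h^3).$$

Corollary 4.4 converts these results into a learning guarantee. Our constants depend on the net, the data and the temperature, and we make no claim of polynomial running time.

### 1.2 Comparison To Existing Literature

*Firstly,* the guarantees of Raginsky et al. (2017), Chewi et al. (2024a) and Kumar et al. (2025) need a normalizable Gibbs measure and a small step-size. Theorem 4.1 needs neither.

*Secondly,* the closest result that we know for general non-normalizable losses is due to Fornasier et al. (2025). They show that the continuous-time dynamics loses its mass from compact sets while a relative Dirichlet energy decays. For our nets we determine where the mass goes, and we do so for the discrete algorithm, whose limit differs from that of the diffusion.

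*Thirdly,* time-uniform error bounds for (1) usually rest on ergodicity (Pagès and Panloup, 2023; Pedrotti and Whalley, 2026), or on fast decay of the derivatives of the semigroup (Crisan et al., 2021). Here there is no ergodicity, and even for a constant loss the gradient bound decays only like $t^{-1/2}$. Yet the bias has a higher order than in the regularized case. Indeed, with $a=0$ and $\lambda>0$, LMC inflates the stationary variance by $(1-h\lambda/s)^{-1}$, and it diverges exponentially when $h>s/\lambda$.

## 2 Related Works

### 2.1 Review of Works on Langevin Training of Neural Nets

Kumar et al. (2025) obtain a Poincaré inequality from the Villani conditions, which were verified for the squared loss by Gopalani and Mukherjee (2025). Functional inequalities that are uniform in the width are known for mean-field nets (Chewi et al., 2024b; Wang, 2024) and for classification posteriors (Tiwary et al., 2026). All of these works use confinement. Our passage from a Gibbs posterior to a risk bound is standard; see Xu and Raginsky (2017).

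### 2.2 Review of Unconfined Diffusions and Their Discretization

Aghion et al. (2019) describe diffusion in an asymptotically flat potential by a Boltzmann factor times a spreading Gaussian. Bouin et al. (2019) treat weak confinement in self-similar variables. Our continuous-time Lemma B.5 follows these ideas and serves only as an intermediate step.

Skew Brownian motion is a known limit of locally perturbed one-dimensional walks (Harrison and Shepp, 1981; Iksanov and Pilipenko, 2016). Our treatment of the intersections of walls is in the spirit of Varadhan and Williams (1985).

We use the method of modified equations (Zygalakis, 2011). Our modified potential is the one that Barrett and Dherin (2021) found for gradient descent. For ergodic dynamics, Leimkuhler et al. (2014) and Vilmart (2015) gain an order of long-time accuracy by altering or postprocessing the scheme. In our setting the unaltered scheme gains this order. Lemma B.1 is a gradient estimate for layered media, as in Chipot et al. (1986), which we prove by the doubling argument of Brandt (1969).

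## 3 The Mathematical Setup of Unregularized Nets and Langevin Monte-Carlo

**Definition 1 (The Depth-2 Losses).** Fix $a\in\mathbb R^p$ and let $f(x;W)=a^\top\sigma(Wx)$ for $W\in\mathbb R^{p\times d}\cong\mathbb R^D$. For data $S=((x_i,y_i))_{i\le n}$, put $L_S(W)=\frac1n\sum_i\ell(y_i,f(x_i;W))$. Here $\ell$ is the squared loss $\frac12(y-f)^2$, or the logistic loss $\log(1+e^{-yf})$ with $y=\pm1$. For the iterates of (1), write $\widehat W_k=W_k/\sqrt{2kh}$.

**Definition 2 (Saturating Activation).** We assume that $\sigma$ is smooth and that $|\sigma^{(j)}(z)|\le C_je^{-c|z|}$ for some $c>0$ and all $j\ge1$. This covers $\tanh$ and the sigmoid. Put $B_\sigma=\sup|\sigma|$. The *threshold net* $f_\infty$ has the activation $\sigma_\infty(z)=\lim_{R\to\infty}\sigma(Rz)$.

Let $V_\infty(w)=\lim_{R\to\infty}V(Rw)$, which is $2/s$ times the empirical loss of the threshold net. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. The *threshold posterior* is

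$$\nu\propto e^{-V_\infty}\gamma .$$

Its Poincaré constant satisfies $C_{PI}\le e^{\operatorname{osc}V}$, by the Holley–Stroock perturbation lemma.

### 3.1 Terraced Potentials

**Definition 3 (Terraced Potential).** Let $H_1,\dots,H_m$ be distinct hyperplanes through the origin, called *walls*, with unit normals $e_i$. Put $z_i(w)=\langle e_i,w\rangle$. A potential $V=F(z_1,\dots,z_m)$ is *terraced* if $F$ is smooth and bounded and, for some $c>0$,

$$|\partial^\beta F(z)|\le C_{\beta}\,e^{-c|z_i|}\qquad\text{whenever }\beta_i\ge1 .$$

The neural potential is terraced. Its walls are the distinct hyperplanes $\{(Wx_i)_j=0\}$ with $x_i\ne0$; if there are none, add an arbitrary wall. The bound follows from the chain rule, because the output of the net is bounded. The proofs of the three theorems use only this property, apart from the last sentence of Theorem 4.3.

The function $F$ and its derivatives extend continuously to $[-\infty,\infty]^m$. Put $\varphi(z)=(1+z^2)^{-1}$ and $\Phi=\sum_i\varphi(z_i)$. Then, for each $j\ge1$,

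$$|V-V_\infty|+|\langle w,\nabla V\rangle|+|\nabla^jV|\le C_j\Phi .\tag{2}$$

**Definition 4 (Facets and Profiles).** Let $\rho(w)$ be the second smallest of the numbers $|z_i(w)|$, with $\rho=\infty$ if $m=1$. Put $\Omega=\{\rho>0\}$. A *cell* is a component of the complement of the walls. A *facet* $\mathsf f$ is a component of some $H_i\cap\Omega$. Its *profile* $v_{\mathsf f}$ is $F$ as a function of $z_i$, with every other coordinate set to $\pm\infty$ according to its sign on $\mathsf f$.

Thus $v_{\mathsf f}(\pm\infty)$ are the values of $V_\infty$ on the two cells adjacent to $\mathsf f$.

### 3.2 The Skew Process

Let $\Lambda_\theta(z)=e^\theta z$ for $z\ge0$, and $\Lambda_\theta(z)=z$ for $z<0$. Write $\mathbf B$ for a standard Brownian motion. *Skew Brownian motion of height $\theta$* is $\Lambda_\theta^{-1}(Y)$, where $dY=\Lambda_\theta'(Y)\,d\mathbf B$. It is unique in law, and it is a Brownian motion plus a multiple of its own local time at zero (Harrison and Shepp, 1981).

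**Definition 5 (Effective Heights and the Skew Process).** The *effective height* $\theta_{\mathsf f}(h)$ is the number $\theta$ for which $\Lambda_\theta$ plus some bounded function is harmonic for one-dimensional LMC with potential $v_{\mathsf f}$.

The *skew process* $Z$ on $\Omega$ is a standard Brownian motion inside the cells. Near a facet $\mathsf f$, its normal coordinate is a skew Brownian motion of height $\theta_{\mathsf f}(h)$, and its tangential coordinates are independent Brownian motions. A law $\mu$ on $\Omega$ is *self-similar* if $Z_0\sim\mu$ implies $Z_t/\sqrt{1+t}\sim\mu$ for all $t\ge0$.

Lemmas A.3 and A.4 show that the heights and the process are well defined.

## 4 Main Results on Langevin Monte Carlo without Regularization

**Theorem 4.1 (A Limit at Any Step-Size).** Let $h>0$ be arbitrary. LMC has no stationary distribution. The skew process has a unique self-similar law $\nu_h$, and from any initial distribution,

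$$\mathrm{TV}\big(\operatorname{law}(\widehat W_k),\nu_h\big)\longrightarrow0\qquad(k\to\infty).$$

In particular, the predictions of $f(\cdot\,;W_k)$ at any finite set of inputs converge in law to those of $f_\infty(\cdot\,;G)$, where $G\sim\nu_h$.

**Theorem 4.2 (Second-Order Accuracy for All Time).** There is $h_0>0$ with the following property. For each $0<\kappa<\frac12\min\{1,1/C_{PI}\}$ there is $C$ such that, for all $h\le h_0$, all $k\ge1$ and all deterministic $W_0$,

$$\mathrm{TV}\big(\operatorname{law}(\widehat W_k),\nu\big)\le C\left[h^2+\Big(\frac{1+\|W_0\|_F^2}{kh}\Big)^{\kappa}\right].$$

**Theorem 4.3 (The Exact Order of the Bias).** For a facet $\mathsf f$ with profile $v$, put $I_{\mathsf f}=\int_{\mathbb R}v'(v'')^2\,dz$. As $h\to0$,

$$\theta_{\mathsf f}(h)=v(+\infty)-v(-\infty)-\frac{h^2}{6}I_{\mathsf f}+O(h^3).$$

If $I_{\mathsf f}\ne0$ for some facet, then $\mathrm{TV}(\nu_h,\nu)=\Theta(h^2)$. For the logistic loss this holds whenever $\sigma$ is strictly increasing, $a\ne0$, and some nonzero input is parallel to no other nonzero input.

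Now let the data be i.i.d., with bounded labels and $x\ne0$ almost surely. Let $M$ bound the loss for outputs of size at most $B_\sigma\|a\|_1$. Put $\bar\sigma(z)=\mathbb E\,\sigma_\infty(z+\xi)$ for a standard Gaussian $\xi$, and define

$$\mathcal R(W)=\mathbb E\,\ell\big(y,f(x;W)\big),\qquad\bar{\mathcal R}(W)=\mathbb E\,\ell\big(y,a^\top\bar\sigma(Wx/|x|)\big).$$

**Corollary 4.4 (Learning without a Regularizer).** For any fixed initial distribution, and with no relation imposed between $h$ and $kh$,

$$\limsup_{h\to0,\ kh\to\infty}\mathbb E\,\mathcal R(W_k)\le\inf_W\Big\{\bar{\mathcal R}(W)+\frac s4\|W\|_F^2\Big\}+\frac{B_\sigma^2\|a\|_2^2}{2}+\frac{M^2}{sn}.$$

**Remark.** Take $\tanh$ gates, inputs with a nonzero constant coordinate, and $a_j=A/p$. Then $\bar\sigma(z)=\operatorname{erf}(z/\sqrt2)$. The closed span of the functions $\bar\sigma(\langle u,x\rangle/|x|)$ contains all half-space indicators, so it is all of $L^2$ by the Cramér–Wold theorem. Any finite linear combination of these functions can be approximated by repeating rows of $W$. Choosing $A$, $p$, $s$ and $n$ in this order therefore brings the bound arbitrarily close to the Bayes risk.

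### 4.1 Sketch of the Proofs

The proof of Theorem 4.1 has three steps. (i) Every wall pushes in its normal direction, so the chain cannot be trapped where walls meet. (ii) Near a single wall, a harmonic function identifies the scaling limit. (iii) The skew process maps the set of limit laws onto itself, and a minorization forces this set to be one point.

For Theorem 4.2, we compare $W_k-\frac h2\nabla V(W_k)$ with the diffusion for $V+\frac h4|\nabla V|^2$. Both corrections are negligible far from the walls. The error in one step is $O(h^3\psi)$, where the weight $\psi$ is concentrated near the walls. We must then show that the expected time-integral of $\psi$ *along the chain* is bounded. The corresponding integral along the diffusion obeys the same derivative bounds as the test functions, so it serves as a Lyapunov function for the chain.

Theorem 4.3 follows by expanding the harmonic function in powers of $h$. Full proofs are in Appendices A–D.

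## 5 A Two-Neuron Example

The bias cannot in general be absorbed by changing the loss of the threshold net. Take $p=2$, $d=n=1$, $x_1=1$, $y_1=0$, $\tanh$ gates and the squared loss. The cells are the four quadrants. The profiles have the form $v(z)=(b+a_j\tanh z)^2/s$, where $b$ is plus or minus the other outer weight. Substituting $T=\tanh z$ gives

$$I=\frac{8a_j^3}{s^3}\int_{-1}^1(b+a_jT)(1-T^2)^2\big[a_j(1-3T^2)-2bT\big]^2dT=\frac{512}{105s^3}\,a_j^3\,b\,(a_j^2+b^2).$$

There are two routes from the negative quadrant to the positive one. By Theorem 4.3, their total effective heights differ, up to sign, by

$$\frac{512\,h^2}{315s^3}\,a_1a_2(a_1^4-a_2^4)+O(h^3).$$

If $\nu_h=e^{-U}\gamma$ with $U$ constant on cells, then equation (10) below shows that every effective height is the jump of $U$, so the two totals agree. Hence, for $0<a_1<a_2$ and small $h>0$, the law $\nu_h$ has no such form.

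## 6 Discussion

For these nets, the regularizer is needed neither for the predictions of LMC to converge in law nor for its discretization errors to stay small. It does give a better guarantee on speed: without it, our rate is a power of time, and the exponent may be very small at low temperature.

Several questions remain open. (a) Our $h_0$ and $C$ depend on the angles between the inputs, and we do not know whether this is necessary. (b) We have no rate of convergence to $\nu_h$ itself. (c) For deeper nets the gradient is unbounded, so the behaviour at a constant step-size may be quite different.

## A Proof of Theorem 4.1

In this appendix $h$ is fixed, and constants may depend on it. Let $Q$ be the transition operator of (1). By (2),

$$Q|w|^2\le|w|^2+C.\tag{3}$$

Define the rescaled chain $Z^R_t=W_{\lfloor R^2t/(2h)\rfloor}/R$. Its starting point may depend on $R$.

### A.1 The Chain Spends Little Time near the Walls

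**Lemma A.1.** As $N\to\infty$, $\ \sup_w\frac1N\sum_{k<N}Q^k\Phi(w)\to0$. Since $\Phi>0$, there is no stationary distribution.

*Proof.* Let $\mathsf X$ be the closure of $\{z(w):w\in\mathbb R^D\}$ in $[-\infty,\infty]^m$. The recursion

$$z_i\mapsto z_i-h\sum_j\langle e_i,e_j\rangle\,\partial_jF(z)+\sqrt{2h}\,\langle e_i,\xi\rangle$$

defines a Feller chain on the compact space $\mathsf X$, in which infinite coordinates do not move. The function $\Phi$ is continuous on $\mathsf X$.

Partition $\mathsf X$ into finitely many invariant strata, according to the set $I$ of finite coordinates and the signs of the others. If $I=\emptyset$, then $\Phi=0$, and we call the stratum trivial. Any other stratum is a copy of $\operatorname{span}\{e_i:i\in I\}$, on which the chain is LMC for a terraced potential.

Limits of Cesàro averages of a Feller chain are invariant. Hence the averages of $\Phi$ tend to zero uniformly on any closed invariant set whose nontrivial strata carry no invariant probability. It suffices to show that no nontrivial stratum carries one.

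Suppose otherwise, and work on such a stratum with $|I|$ minimal. Its boundary is closed and invariant, and consists of strata with smaller $I$. By the preceding paragraph and Feller continuity, for every $\varepsilon>0$ there is $N$ with $\sum_{k<N}Q^k\Phi(w)\le\varepsilon N$ for all large $|w|$.

Let $g(w)=|w|^{3/2}$. This function is convex, and $\Delta g\ge\frac34|w|^{-1/2}$ in every dimension. Taylor's formula and (2) give, as $|w|\to\infty$,

$$Qg-g\ge h|w|^{-1/2}\big(\tfrac34-C\Phi-o(1)\big).$$

The displacement in $N$ steps has Gaussian tails, uniformly in $w$. Therefore

$$Q^Ng-g\ge hN|w|^{-1/2}\big(\tfrac34-C\varepsilon-o(1)\big).$$

For small $\varepsilon$, we conclude that $Q^Ng\ge g$ outside a closed ball $B$ centred at zero.

Let $\tau$ be the hitting time of $B$ by $(W_{jN})_j$. The invariant probability has a positive density, so Kac's formula gives a point $w\notin B$ with $\mathbb E_w\tau<\infty$. By (3), $\mathbb E_w|W_{(j\wedge\tau)N}|^2\le|w|^2+CN\,\mathbb E_w\tau$. The submartingale $g(W_{(j\wedge\tau)N})$ is thus uniformly integrable. This gives $g(w)\le\max_Bg$, a contradiction. ∎

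**Lemma A.2.** If the points $Z_0^R$ are bounded, then for every $T<\infty$,

$$\lim_{\delta\to0}\limsup_{R\to\infty}\int_0^T\mathbb P\big(\min_i|z_i(Z_t^R)|\le\delta\big)\,dt=0 .$$

*Proof.* By (3), the measures $\int_0^T\operatorname{law}(Z^R_t)\,dt$ are tight. We must show that a subsequential limit $\mathfrak m$ gives no mass to the walls.

Let $y$ lie on a wall, and let $\mathsf P$ be the intersection of the walls through $y$. Write $w=w_\parallel+w_\perp$ with respect to $\mathsf P$, and put

$$g(w)=\delta^2\eta_1(|w_\perp|^2/\delta^2)\,\eta_2(w_\parallel).$$

Here $\eta_1,\eta_2$ are smooth and compactly supported, $\eta_1(r)=r$ near zero, $\eta_2\ge0$, and $\eta_2(y)>0$. If $\delta$ and the support of $\eta_2$ are small, then $g$ vanishes near the walls that miss $y$. Thus $\partial_{e_i}g=0$ on $H_i$ for every $i$, and $|\partial_{e_i}g|\le C|z_i|$.

For $g_R=g(\cdot/R)$, this gives $|\nabla V\cdot\nabla g_R|\le C\Phi/R^2$. Consequently,

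$$Qg_R-g_R=hR^{-2}\big[(\Delta g)(\cdot/R)+O(\Phi+1/R)\big].$$

Summing over the steps and using Lemma A.1, we get $|\int\Delta g\,d\mathfrak m|\le4\|g\|_\infty\le C\delta^2$.

As $\delta\to0$, the function $\Delta g$ converges boundedly and pointwise to $2\operatorname{codim}(\mathsf P)\,\eta_2\mathbf 1_{\mathsf P}$. So $\mathfrak m$ vanishes on a neighbourhood of $y$ in $\mathsf P$. Countably many such neighbourhoods cover the walls. ∎

### A.2 Crossing One Wall

**Lemma A.3.** Let $\zeta_k$ be one-dimensional LMC for a profile $v$. There are $\theta\in\mathbb R$ and a bounded function $\beta$ such that $\Lambda_\theta+\beta$ is harmonic. Whenever the rescaled starting points converge, the rescaled chain converges to skew Brownian motion of height $\theta$. In particular, $\theta$ is unique.

*Proof.* Let $\phi(z)=e^{-c|z|/2}$. As $|z|\to\infty$, we have $Q\phi/\phi\to e^{c^2h/4}>1$ and $v'=o(\phi)$. Hence there are $K,\varepsilon>0$ with

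$$Q\phi-\phi\ge\varepsilon\phi+h|v'|\qquad\text{for }|z|\ge K .$$

Put $G_\pm(z)=(\pm z+\phi(z)-K-1)_+$ and $g_\pm=QG_\pm-G_\pm$. Where $G_\pm>0$ we have $|z|>K$, so Jensen's inequality gives $g_\pm\ge0$ everywhere. Also $g_\pm\le C\phi$, and $g_\pm>0$ on $[-K,K]$.

Let $\mathfrak u$ be the uniform law on $[-K,K]$. For a small $\eta>0$, the function $\iota=\eta\mathbf 1_{[-K,K]}$ satisfies $Q(z,\cdot)\ge\iota(z)\mathfrak u$. Define the sub-Markov operator $\tilde Qg=Qg-\iota\,\mathfrak u(g)$, and put $\Gamma=\sum_{k\ge0}\tilde Q^k$.

Since $\iota=1-\tilde Q1$, we have $\Gamma\iota\le1$. Since $\varepsilon\phi\le\tilde Q\phi-\phi+C\iota$, telescoping gives $\Gamma\phi\le C$. Thus $\beta_\pm=\Gamma g_\pm$ are bounded, and

$$(Q-1)(G_\pm+\beta_\pm)=\mathfrak u(\beta_\pm)\,\iota,\qquad\mathfrak u(\beta_\pm)>0 .$$

Set $e^\theta=\mathfrak u(\beta_-)/\mathfrak u(\beta_+)$. Then $e^\theta(G_++\beta_+)-(G_-+\beta_-)$ is harmonic and equals $\Lambda+\beta$, with $\Lambda=\Lambda_\theta$ and $\beta$ bounded.

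The increment of the martingale $(\Lambda+\beta)(\zeta_k)$ has two parts.

- The part $\Lambda(\zeta_{k+1})-Q\Lambda(\zeta_k)$ differs from $\sqrt{2h}\,\Lambda'(\zeta_k)\xi_k$ by a martingale difference of conditional variance at most $C\phi(\zeta_k)$.
- The part $\beta(\zeta_{k+1})-Q\beta(\zeta_k)$ has conditional variance at most $(Q\beta^2-\beta^2+C\phi)(\zeta_k)$, because $|Q\beta-\beta|=|Q\Lambda-\Lambda|\le C\phi$.

By Lemma A.1, the expected sum of these variances over $N$ steps is $o(N)$. Doob's inequality then gives, in probability and uniformly for $k\le N$,

$$\Lambda(\zeta_k)=\Lambda(\zeta_0)+\sqrt{2h}\sum_{j<k}\Lambda'(\zeta_j)\xi_j+o(\sqrt N).$$

The rescaled processes $\Lambda(\zeta)/R$ are therefore tight, and every limit $Y$ is a continuous martingale. By Lemma A.2, $Y$ spends no time at zero. Its quadratic variation is thus $\int\Lambda'(Y)^2dt$, which identifies its law. ∎

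### A.3 Crossing Many Walls

**Lemma A.4.** The skew process exists for all time and stays in $\Omega$. If $Z_0^R\to w\in\Omega$, then $Z^R$ converges in law to $Z$ started at $w$.

*Proof.* For $w\in\Omega$, let $B(w)$ be the ball of radius $\frac13\min\{1,\rho(w)\}$ about $w$. The closed ball of twice this radius meets at most one facet. Run the local process of Definition 5 until it exits $B(w)$, and restart from the exit point. Let $T_\infty$ be the limit of the restart times. It can be finite only if the path leaves every compact subset of $\Omega$ before that time.

Before $T_\infty$ we have $dZ=d\mathbf B+\sum_ie_i\,dA^i$, where $A^i$ has finite variation and changes only when $z_i(Z)=0$. By Itô's formula, $|Z|$ is a Bessel process, so it stays bounded on bounded time intervals.

Let $y\notin\Omega$, and let $\mathsf P$ be the intersection of the walls through $y$. Choose a ball $B$ about $y$ that meets no other wall. While $Z\in B$, the processes $|Z-y|$ and $\operatorname{dist}(Z,\mathsf P)$ are Bessel processes of dimensions $D$ and $\operatorname{codim}\mathsf P\ge2$. By the first, there are only finitely many passages from $\frac12B$ to $\partial B$ in bounded time. By the second, $Z$ stays away from $\mathsf P$ during each passage, including an unfinished one. Countably many sets $\mathsf P\cap\frac12B$ cover $\Omega^c$. Hence $T_\infty=\infty$.

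While $Z^R$ is in the doubled ball about $w$, its drift differs by $O(e^{-c'R})$ from that of a product chain. The factors are the chain of Lemma A.3 and a tangential Gaussian walk, or just a Gaussian walk if there is no facet. Over $O(R^2)$ steps the two chains can be coupled until exit, with probability tending to one.

The exit time from a ball is almost surely continuous at the limiting path. Indeed, by scaling and the zero-one law, the local process immediately enters any open cone at its starting point. So the stopped paths, exit times and exit points converge jointly. Since this holds for every convergent sequence of starting points, the strong Markov property extends it to any finite number of restarts. As $T_\infty=\infty$, the claim follows. ∎

Convergence from all convergent starting points also shows that $Z$ is Feller. It further allows weakly convergent initial laws whose limit is carried by $\Omega$.

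### A.4 Completion of the Proof

By conditioning, we may take $W_0$ deterministic. Let $\mu_k=\operatorname{law}(\widehat W_k)$. By (3), the set $\mathcal K$ of its weak limit points is nonempty and compact. Let $\Pi_t\mu$ be the law of $Z_t/\sqrt{1+t}$ when $Z_0\sim\mu$.

**Step 1: Every $\mu\in\mathcal K$ is carried by $\Omega$.** Put $R=\sqrt{2kh}$ and fix $\varepsilon>0$. Lemma A.2 and (3) give a compact $K\subset\Omega$ and times $t_k\le\frac12$ with $\mathbb P(Z^R_{t_k}\in K)\ge1-\varepsilon$ for large $k$. Pass to a subsequence along which the times and the laws restricted to $K$ converge. Lemma A.4, applied from time $t_k$ to time $1$, gives $\mu(\Omega)\ge1-\varepsilon$.

**Step 2: $\mathcal K$ is a single point.** If $\mu_{k_j}\to\mu$ and $k'_j/k_j\to1+t$, then $\mu_{k_j'}\to\Pi_t\mu$ by Lemma A.4. Therefore $\Pi_t\mathcal K=\mathcal K$.

By compactness of $\mathcal K$, for each $\varepsilon>0$ there is a compact $K\subset\Omega$ with $\mu(K)\ge1-\varepsilon$ for all $\mu\in\mathcal K$. Fix an open ball $B_0$ with closure inside a cell. The set $\Omega$ is connected, and every facet can be crossed in both directions, so $\mathbb P_w(Z_{1/2}\in B_0)>0$. By the Feller property this probability is bounded below on $K$. From $B_0$, Brownian motion killed on leaving the cell has a density at time $\frac12$ that is bounded below on $B_0$.

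Hence the laws $\Pi_1\delta_w$, for $w\in K$, share a component of some mass $\eta>0$. It follows that

$$\mathrm{TV}(\Pi_1\mu,\Pi_1\mu')\le(1-\eta)\,\mathrm{TV}(\mu,\mu')+\eta\varepsilon\qquad(\mu,\mu'\in\mathcal K).$$

Since $\Pi_1\mathcal K=\mathcal K$, the diameter of $\mathcal K$ is at most $\varepsilon$. Thus $\mathcal K=\{\nu_h\}$, and $\nu_h$ is self-similar. The same argument applied to a pair of self-similar laws proves uniqueness.

**Step 3: Convergence in total variation.** By Lemma A.2, $\nu_h$ gives no mass to the walls. From step $\lfloor k/(1+t)\rfloor$ to step $k$, couple the chain with a Gaussian walk. The drift is exponentially small as long as the rescaled distance to the walls exceeds $\delta$.

Let $\nu_{h,t}$ be the law of $(G+\mathbf B_t)/\sqrt{1+t}$, with $G\sim\nu_h$ independent of $\mathbf B$. Gaussian convolution turns weak convergence into convergence in total variation, so

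$$\limsup_k\mathrm{TV}(\mu_k,\nu_{h,t})\le\nu_h\big(\min_i|z_i|\le2\delta\big)+\mathbb P\big(\sup_{[0,t]}|\mathbf B|\ge\delta\big).$$

The right side is small if we choose first $\delta$ and then $t$ small. Hence $(\mu_k)$ is Cauchy in total variation. The statement about predictions follows from $f(x;RG)\to f_\infty(x;G)$. ∎

## B Proof of Theorem 4.2

In this appendix $h\le1$, and constants do not depend on $h$. Put

$$V^h=V+\tfrac h4|\nabla V|^2,\qquad\mathcal L=\Delta-\nabla V^h\cdot\nabla,\qquad P_t=e^{t\mathcal L}.$$

The potentials $V^h$ are terraced with uniform constants, and they all have the same $V_\infty$. Write $\mathcal C_\delta(t,w)=[t-\delta^2,t]\times B_\delta(w)$.

We use the Nash–Aronson estimates for $\mathcal L=e^{V^h}\operatorname{div}(e^{-V^h}\nabla\,\cdot)$; see Saloff-Coste (2002, Chapter 5). There are $C$ and $\alpha\in(0,\frac12)$, depending only on $D$ and a bound for $|V^h|$, such that the transition density and the semigroup satisfy

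$$p_t(w,w')\le Ct^{-D/2}e^{-|w-w'|^2/(Ct)},\tag{4}$$

$$\operatorname*{osc}_{\mathcal C_\delta(t,w)}P_\cdot\, g\le C(\delta/\sqrt t)^{2\alpha}\|g\|_\infty\qquad(\delta^2\le t/2).\tag{5}$$

For $t\ge1$, define

$$\omega(t,w)=t^{-1/2}+t^{-\alpha/2}\sum_{i<j}(1+z_i^2+z_j^2)^{(\alpha-1)/2},\qquad\psi=\Phi\,\omega,\qquad r=\min\{1+\rho(w),\sqrt t\}.$$

Direct differentiation gives

$$\omega\asymp r^{-1}(r/\sqrt t)^\alpha,\qquad|\partial_t^i\nabla^j\omega|\le C_{ij}\,\omega\,r^{-2i-j}.\tag{6}$$

The weights $\Phi$ and $\omega$ are *moderate*: shifting $w$ by $y$ changes each by a factor of at most $C(1+|y|^2)$. Our Lyapunov function is

$$U(t,\cdot)=\int_1^tP_{t-t'}\psi(t',\cdot)\,dt',\qquad\text{which satisfies}\qquad(\partial_t-\mathcal L)U=\psi .$$

### B.1 Derivative Estimates

**Lemma B.1.** Let $z$ be a Euclidean coordinate, let $v$ be smooth with $|v|\le K$, and put $\mathcal L_0=\Delta-v'(z)\partial_z$. If $u$ is smooth on $\mathcal C_\delta(t,w)$, then

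$$|\nabla u(t,w)|\le C(K,D)\big(\delta^{-1}\operatorname{osc}u+\delta\sup|(\partial_t-\mathcal L_0)u|\big).$$

*Proof.* Replace $z$ by $y_1=\int^ze^v$. This change is bi-Lipschitz, and it turns $\mathcal L_0$ into $\sum_lA_l(y_l)\partial_l^2$ with $e^{-2K}\le A_l\le e^{2K}$. After translating and rescaling, we may work on $[-1,0]\times[-1,1]^D$ and estimate the gradient at the origin. Put $M_0=\sup|(\partial_t-\mathcal L_0)u|$ and $M_1=\operatorname{osc}u$.

Fix $l$. Let $y'$ be $y$ with its $l$-th coordinate replaced by a new variable $y_l'\le y_l$. Consider the operator $\partial_t-\mathcal L_0-A_l(y_l')\partial_{y_l'}^2$. Applied to $u(t,y)-u(t,y')$, it gives at most $2M_0$ in absolute value. Applied to the barrier

$$M_1\big(|y|^2+y_l'^2-t\big)+M_2\big((y_l-y_l')-\tfrac14(y_l-y_l')^2\big),$$

it gives at least $e^{-2K}M_2-CM_1$. This is at least $2M_0$ for a suitable $M_2=C(M_0+M_1)$.

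The barrier dominates $|u(t,y)-u(t,y')|$ on the parabolic boundary, and hence everywhere. Taking difference quotients at the origin gives $|\partial_lu|\le M_2$. ∎

**Lemma B.2.** We have $0\le U\le C$. For $t\ge8$ and $\delta^2\le t/8$, the oscillation of $U$ on $\mathcal C_\delta(t,w)$ is at most $C(\delta/\sqrt t)^\alpha$.

*Proof.* Under a Gaussian law of covariance $C\tau I$, we have $\mathbb E\varphi(z_l)\le C\tau^{-1/2}$. For $i\ne l$, the conditional variance of $z_i$ given $z_l$ is of order $\tau$, so $\mathbb E[\,|z_i|^{\alpha-1}\mid z_l]\le C\tau^{(\alpha-1)/2}$. Each pair in the definition of $\omega$ has an index different from $l$. Thus (4) gives

$$\|P_\tau\psi(t',\cdot)\|_\infty\le C\big(\tau^{-1/2}t'^{-1/2}+\tau^{\alpha/2-1}t'^{-\alpha/2}\big)=:\mathsf k(\tau,t').$$

With $\tau=t-t'$, the integrals of both terms over $(0,t)$ are Beta integrals independent of $t$. This bounds $U$.

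For $t'\ge t/2$ we have $\mathsf k\le C\tau^{\alpha/2-1}t^{-\alpha/2}$. So the part of $U$ with $t'>t-4\delta^2$ is at most $C(\delta/\sqrt t)^\alpha$ throughout the cylinder.

For smaller $t'$, apply (5) to $g=P_{\tau/2}\psi(t',\cdot)$. The integrand oscillates by at most $C(\delta/\sqrt\tau)^{2\alpha}\mathsf k(\tau,t')$. The range $t'\le t/2$ contributes at most $C(\delta/\sqrt t)^{2\alpha}$. The remaining range contributes at most

$$C\delta^{2\alpha}t^{-\alpha/2}\int_{4\delta^2}^\infty\tau^{-1-\alpha/2}\,d\tau\le C(\delta/\sqrt t)^\alpha.\qquad∎$$

For a one-dimensional terraced potential $v$, define the *corrector* $\chi$ by

$$\chi(0)=0,\qquad\chi'(z)=e^{v(z)}\int_0^ze^{-v}\varphi .\tag{7}$$

It satisfies $\chi''-v'\chi'=\varphi$, $\ |\chi'|\le C$ and $|v'\chi|\le C$.

**Lemma B.3.** Let $u=U$, or let $u=P_tg$ with $|g|\le1$. Then $|\partial_t^i\nabla^ju|\le C_{ij}\,\omega$ for all $i\ge0$, $j\ge1$ and $t\ge9$.

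*Proof.* Write $(\partial_t-\mathcal L)u=\vartheta\psi$, with $\vartheta\in\{0,1\}$. In both cases $u$ obeys the oscillation bound of Lemma B.2. The classical interior estimate on a unit cylinder gives $|\nabla u|\le Ct^{-\alpha/2}$ for $t\ge8$. By (6), this proves $|\nabla u|\le C\omega$ wherever $r$ is bounded by a constant.

Now suppose that $r=r(t,w)$ is large, and put $\delta=r/8$. On $\mathcal C_\delta(t,w)$ the weight $\omega$ varies by a bounded factor, and all walls except the one nearest to $w$ are at distance at least $r/2$. Let $z$ and $e$ be the coordinate and normal of that wall. Send the other coordinates of $V^h$ to $\pm\infty$, according to their signs, to obtain a potential $v(z)$. Then $\nabla V^h=v'(z)e+O(e^{-cr/2})$ on the cylinder. With the preliminary gradient bound, this gives

$$(\partial_t-\mathcal L_0)u=\vartheta\varphi(z)\,\omega+O(\omega/r).$$

If $|z(w)|\ge2\delta$, the first term is also $O(\omega/r)$, and we put $\tilde u=u$. Otherwise $|\chi(z)|\le Cr$ on the cylinder, and we put $\tilde u=u+\vartheta\omega\chi(z)$. By (6),

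$$(\partial_t-\mathcal L_0)(\omega\chi)=-\varphi\omega+\chi(\partial_t-\Delta)\omega+(v'\chi-2\chi')\partial_z\omega=-\varphi\omega+O(\omega/r).$$

In either case, $(\partial_t-\mathcal L_0)\tilde u=O(\omega/r)$ and $\operatorname{osc}\tilde u\le Cr\omega$. Lemma B.1 gives $|\nabla\tilde u|\le C\omega$, and hence $|\nabla u|\le C\omega$.

Finally, $\nabla u$ solves the system $(\partial_t-\mathcal L+\nabla^2V^h)\nabla u=\vartheta\nabla\psi$. Its coefficients have bounded derivatives of all orders, and all derivatives of its source are $O(\omega)$. Interior estimates on unit cylinders give the remaining bounds. ∎

### B.2 The Error in One Step

Put $b=-\nabla V$, $\ J=\nabla b$ and $\mathsf y(w)=w+\frac h2b(w)$.

**Lemma B.4.** Let $t\ge10$ and $W_0=w$. For $|g|\le1$,

$$\big|\mathbb E\,P_{t-h}g(\mathsf y(W_1))-P_tg(\mathsf y(w))\big|\le Ch^3\psi(t,w).$$

Moreover, for some $c_1>0$,

$$\mathbb E\,U(t-h,\mathsf y(W_1))-U(t,\mathsf y(w))\le-(c_1h-Ch^3)\,\psi(t,w).$$

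*Proof.* Let $u$ and $\vartheta$ be as in Lemma B.3. For $0\le\tau\le h$, put

$$X_\tau=w+\tau b(w)+\sqrt2\,\mathbf B_\tau,\qquad Y_\tau=\mathsf y(X_\tau),\qquad G(\tau)=\mathbb E\,u(t-\tau,Y_\tau).$$

Every error term below contains a factor that is $b$ or a derivative of $b$, and a factor that is a derivative of $u$ of spatial order at least one. By (2), Lemma B.3 and moderateness, the expectation of such a product is $O(\psi)$, where $\psi=\psi(t,w)$.

Itô's formula gives

$$dY=\big(I+\tfrac h2J(X)\big)\big(b(w)\,d\tau+\sqrt2\,d\mathbf B\big)+\tfrac h2\Delta b(X)\,d\tau .$$

Since $-\nabla V^h=b-\frac h2Jb$, we also have $-\nabla V^h(Y)=b(X)+O(h^2\Phi(X))$. Therefore

$$G'(\tau)=-\vartheta\,\mathbb E\psi(t-\tau,Y_\tau)+\mathbb E[A_0+hA_1](\tau,X_\tau)+O(h^2\psi),$$

where

$$A_0=\nabla u\cdot\big(b(w)-b(X)\big),\qquad A_1=\tfrac12\nabla u\cdot\big(J(X)b(w)+\Delta b(X)\big)+J(X):\nabla^2u .$$

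The derivatives of $u$ are evaluated at $(t-\tau,\mathsf y(X))$.

The process $(\tau,X_\tau)$ has generator $\mathcal D=\partial_\tau+\Delta+b(w)\cdot\nabla$. We have $A_0(0,w)=0$ and

$$\mathcal DA_0(0,w)=-\nabla u\cdot(Jb+\Delta b)-2J:\nabla^2u+O(h\psi)=-2A_1(0,w)+O(h\psi).$$

Apply Dynkin's formula twice to $A_0$ and once to $A_1$. This gives

$$\mathbb E[A_0+hA_1](\tau,X_\tau)=(h-2\tau)A_1(0,w)+O(h^2\psi).$$

The first term integrates to zero over $[0,h]$. Finally, moderateness gives $\mathbb E\psi(t-\tau,Y_\tau)\ge c_1\psi(t,w)$. ∎

### B.3 The Limit of the Diffusion

**Lemma B.5.** Let $X$ be the diffusion with generator $\mathcal L$, started at $w$, and let $\kappa$ be as in Theorem 4.2. Then

$$\mathrm{TV}\big(\operatorname{law}(X_t/\sqrt{2t}),\nu\big)\le C\big((1+|w|^2)/t\big)^\kappa .$$

*Proof.* Let $\nu^{(t)}\propto e^{-V^h(\sqrt{2t}\,\cdot)}\gamma$. Its density with respect to $\gamma$ is bounded above and below. By (2), it converges off the walls to the density of $\nu$, and $\mathrm{TV}(\nu^{(t)},\nu)\le Ct^{-1/2}$.

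We claim that the Poincaré constants of $\nu^{(t)}$ have limit superior at most $C_{PI}$, uniformly in $h$. Otherwise there are $t_j\to\infty$, step-sizes $h_j$, and functions of mean zero, variance one and energy at most $(1-\varepsilon)/C_{PI}$ under $\nu^{(t_j)}$. A subsequence converges weakly in $H^1(\gamma)$ and, by compact embedding, strongly in $L^2(\gamma)$. By lower semicontinuity of the energy, the limit violates the Poincaré inequality for $\nu$.

Put $t_0=1+|w|^2$ and $t_1=C_1t_0$. Shift the clock so that $X$ starts at time $t_1-t_0$. For $t\ge t_1$, write the law of $X_t/\sqrt{2t}$ as $(1+g)\nu^{(t)}$. For a large constant $C_1$, (4) gives $|g|\le C$ at time $t_1$.

Let $N=\int g^2d\nu^{(t)}$ and $\mathcal E=\int|\nabla g|^2d\nu^{(t)}$. The rescaled Fokker–Planck equation is $t\partial_t((1+g)\nu^{(t)})=\frac12\operatorname{div}(\nu^{(t)}\nabla g)$. On compact time intervals it is a perturbation of the Ornstein–Uhlenbeck equation by bounded lower-order coefficients, so the energy identity holds:

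$$tN'=-\mathcal E-\int(g^2+2g)\,q\,d\nu^{(t)},\qquad q=t\partial_t\log\nu^{(t)} .$$

By (2), $|q|\le C\Phi(\sqrt{2t}\,\cdot)+Ct^{-1/2}$.

The Gaussian trace inequality bounds the integral of $g^2\gamma$ over any affine hyperplane by $C\|g\|^2_{H^1(\gamma)}$. It follows by integrating $\partial_z(g^2\gamma)$ and using $\int z^2g^2d\gamma\le C\|g\|^2_{H^1(\gamma)}$. Integrating it against $\varphi(\sqrt{2t}\,z)\,dz$ gives $\int g^2|q|\,d\nu^{(t)}\le Ct^{-1/2}\mathcal E$. By Cauchy–Schwarz, $\int|gq|\,d\nu^{(t)}\le Ct^{-1/2}\sqrt{\mathcal E}$.

After enlarging $C_1$, Young's inequality and the Poincaré inequality give $tN'\le-2\kappa N+C/t$. Since $2\kappa<1$, we obtain $N\le C(t_1/t)^{2\kappa}$, which is the claim for the shifted clock.

Undoing the shift is a dilation by $1+O(t_1/t)$. This moves $\nu$ by $O(t_1/t)$ in total variation, because $d\nu/d\gamma$ is bounded and invariant under dilations. For $t\le t_1$ the claim is trivial. ∎

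### B.4 Completion of the Proof

Put $T=kh$ and $t_j=T-jh$. We may assume that $T\ge11$. Choose $k_*$ with $t_*:=t_{k_*}\in[10,11)$.

**Step 1: The total weight is bounded.** Choose $h_0\le1$ so that $c_1h-Ch^3\ge c_1h/2$ for $h\le h_0$. Sum the second inequality of Lemma B.4 and use $0\le U\le C$. This gives

$$h\sum_{j<k_*}\mathbb E\,\psi(t_j,W_j)\le C .$$

**Step 2: The errors do not accumulate.** Summing the first inequality now gives

$$\big|\mathbb E\,P_{t_*}g(\mathsf y(W_{k_*}))-P_Tg(\mathsf y(W_0))\big|\le Ch^2\|g\|_\infty .\tag{8}$$

By moderateness, $\Phi(w)\le CP_{t_*}\Phi(\mathsf y(w))$. By (4), $P_T\Phi\le CT^{-1/2}$. Taking $g=\Phi$ in (8), we find

$$\mathbb E\,\Phi(W_{k_*})\le C(h^2+T^{-1/2}).\tag{9}$$

**Step 3: The last stretch.** Run the chain from $w$, and the diffusion from $\mathsf y(w)$, for time $t_*$. By Girsanov's theorem, (2) and moderateness, each has relative entropy at most $C\Phi(w)^2$ with respect to its driftless version. Also $|\mathsf y(w)-w|\le C\Phi(w)$. By Pinsker's inequality, their final laws are within $C\Phi(w)$ in total variation.

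Together with (8) and (9), this shows that the law of $W_k$ is within $C(h^2+T^{-1/2})$ of the law of $X_T$ started at $\mathsf y(W_0)$. Lemma B.5 completes the proof. ∎

## C Proof of Theorem 4.3

**Step 1: An almost harmonic function.** Put $u=v'$ and define

$$q_1=-\tfrac12(u''+uu'),$$

$$q_2=-\tfrac12\big(q_1''+3q_1u'+uq_1'\big)-\tfrac16\big(u''''+10u'u''+2uu'''+6uu'^2+u^2u''\big).$$

Let $q=u+hq_1+h^2q_2$, and let $\Sigma$ satisfy $\Sigma'(z)=\exp\int_{-\infty}^zq$. The derivatives of $\Sigma$ of order at least two decay exponentially. Expanding one step, with $u=u(z)$ frozen, gives

$$Q\Sigma=\sum_{j=0}^3\frac{h^j}{j!}(\partial^2-u\partial)^j\Sigma+O(h^4\varphi).$$

Write $\Sigma'(z+y)=\Sigma'(z)e^{uy}E(y)$ and $E_j=E^{(j)}(0)$. Then

$$\frac{Q\Sigma-\Sigma}{h\Sigma'}=E_1+\frac h2(E_3+uE_2)+\frac{h^2}6(E_5+2uE_4+u^2E_3)+O(h^3\varphi).$$

The successive derivatives of $\log E$ at zero are $q-u,\ q',\ q'',\dots$. Hence $E_1=hq_1+h^2q_2$, and

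$$E_2=u'+hq_1'+O(h^2\varphi),\qquad E_3=u''+h(q_1''+3q_1u')+O(h^2\varphi),$$

$$E_4=u'''+3u'^2+O(h\varphi),\qquad E_5=u''''+10u'u''+O(h\varphi).$$

The definitions of $q_1$ and $q_2$ cancel the terms of orders $h$ and $h^2$. Thus $|Q\Sigma-\Sigma|\le Ch^4\varphi$.

Integration by parts gives $\int q_1=0$ and

$$\int q_2=-\int q_1u'-\tfrac16(6-2)\int uu'^2=\big(\tfrac12-\tfrac23\big)I_{\mathsf f}=-\tfrac16I_{\mathsf f}.$$

**Step 2: Comparison of heights.** The corrector (7) satisfies $Q\chi-\chi=h\varphi+O(h^2\varphi)$. So, for a large $C_2$ and small $h$, the function $G=\Sigma+C_2h^3\chi$ is subharmonic.

Start the chain at zero and rescale the inequality $\mathbb EG(\zeta_k)\ge G(0)$. Lemma A.3 and (3) give

$$G'(+\infty)\,\mathbb E\zeta_+\ge G'(-\infty)\,\mathbb E\zeta_-,$$

where $\zeta_\pm$ are the positive and negative parts of the limiting skew Brownian motion at time one. Since $\Lambda_\theta$ of this process is a martingale, $\mathbb E\zeta_-=e^\theta\,\mathbb E\zeta_+>0$. Hence $\theta\le\int q+O(h^3)$. The superharmonic function $\Sigma-C_2h^3\chi$ gives the reverse inequality. This proves the expansion.

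**Step 3: The lower bound.** Choose a smooth $\eta\ge0$ supported in a small ball about a point of $\mathsf f$. We require that $\eta$ is positive at that point and does not depend on the normal coordinate $z$ near the wall. Put $\theta=\theta_{\mathsf f}(h)$ and $g=\Lambda_\theta(z)\eta$. Let $\mathcal Ag=\Delta g-\langle w,\nabla g\rangle$, computed off the wall. This function is bounded uniformly for small $h$.

Itô's formula for $g(Z_t/\sqrt{1+t})$ has no local-time term. Self-similarity therefore gives $\int\mathcal Ag\,d\nu_h=0$.

Now let $\pi=e^{-U}\gamma$ be a probability measure with $U$ constant on cells, taking the values $U_\pm$ on the two sides of $\mathsf f$. Integrating by parts on each side, we obtain

$$\int\mathcal Ag\,d(\pi-\nu_h)=e^{-U_-}\big(1-e^{\theta-(U_+-U_-)}\big)\int_{\mathsf f}\eta\,\gamma,\tag{10}$$

where the last integral is a surface integral of the Gaussian density. For $\pi=\nu$, the exponent is $-\frac{h^2}6I_{\mathsf f}+O(h^3)$. So $\mathrm{TV}(\nu_h,\nu)\ge c'h^2$ for small $h$ if $I_{\mathsf f}\ne0$. The matching upper bound follows from Theorems 4.1 and 4.2.

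For the last assertion, take the wall of the given input and of a neuron with $a_j\ne0$. Only one term of $L_S$ varies in its profiles, so each profile is monotone and nonconstant. Then $v'(v'')^2$ has one sign. It does not vanish identically, since otherwise $(v')^2$ would be constant and hence zero. Thus $I_{\mathsf f}\ne0$. ∎

## D Proof of Corollary 4.4

Write $\nu_S$ for the threshold posterior of the sample $S$. Let $L_{S,\infty}$ and $\mathcal R_\infty$ be the empirical and population risks of the threshold net. Take any sequence with $h\to0$ and $kh\to\infty$. Theorem 4.2 for each fixed $S$ and $W_0$, followed by dominated convergence, gives

$$\mathbb E\,\mathcal R(W_k)\longrightarrow\mathbb E_S\,\mathbb E_{\nu_S}\mathcal R_\infty .$$

Replace one sample of $S$, and interpolate linearly between the two potentials. Along the interpolation, the derivative of the posterior mean of the loss at any test point is $-2/(sn)$ times a covariance. This is the covariance of a variable in $[0,M]$ with a variable in $[-M,M]$, so the derivative is at most $M^2/(sn)$ in size. Exchanging a training point with a test point now gives

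$$\mathbb E_S\,\mathbb E_{\nu_S}\big[\mathcal R_\infty-L_{S,\infty}\big]\le\frac{M^2}{sn}.$$

Fix $W$, and let $\pi=N(W,I)$. By the Gibbs variational principle,

$$\mathbb E_S\,\mathbb E_{\nu_S}L_{S,\infty}\le\mathbb E_\pi\mathcal R_\infty+\frac s2\mathrm{KL}(\pi\|\gamma)=\mathbb E_\pi\mathcal R_\infty+\frac s4\|W\|_F^2 .$$

Under $\pi$ the neurons are independent. The output $f_\infty(x;\cdot)$ therefore has mean $a^\top\bar\sigma(Wx/|x|)$ and variance at most $B_\sigma^2\|a\|_2^2$. Both losses have second derivative at most one in the output, so

$$\mathbb E_\pi\mathcal R_\infty\le\bar{\mathcal R}(W)+\tfrac12B_\sigma^2\|a\|_2^2 .$$

Combining these bounds and taking the infimum over $W$ proves the corollary. ∎
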